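\documentclass[envcountsame,envcountsect]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\p}{\mathsf{P}}
\newcommand{\np}{\mathsf{NP}}
\newcommand{\pp}{\mathsf{PP}}
\newcommand{\bpp}{\mathsf{BPP}}
\newcommand{\cep}{\mathsf{C_{=}P}}
\newcommand{\gapp}{\mathsf{GapP}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\fracp}{\mathsf{FRAC}}
\newcommand{\floatp}{\mathsf{FLOAT}}
\newcommand{\posslp}{\mathsf{PosSLP}}
\newcommand{\on}{\mathsf{ON_2}}
\newcommand{\bpn}{[\varphi]\mathsf{BPN}}
\newcommand{\VAL}{\mbox{-}\mathsf{VAL}}
\newcommand{\POL}{\mbox{-}\mathsf{POL}}
\newcommand{\val}{\mathbb{V}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\adv}{\le_{\mathrm{adv}}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\Tr}{Tr}
\newenvironment{proofsketch}{\par\smallskip\noindent\emph{Proof sketch.} }{\par\smallskip}

\title{Lower Bounds for Stochastic Decision Petri Nets without Free Choice}
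\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Wittbold et al.\ showed that the value of a stochastic decision Petri net under a constant policy is computable in polynomial time for free-choice occurrence nets. They also stated a $\pp$ upper bound for all nets with polynomially long runs. We show limits of both results, using occurrence nets of depth two with positive and negative rewards on single places.

With unit rates, the value problem for these nets is $\pp$-complete and the constant policy problem is $\np^\pp$-complete. With rates written in binary, there are nets of size polynomial in $n$ whose value exceeds an integer by a positive amount smaller than $2^{-2^n}$. We derive that for binary rates the policy problem is $\posslp$-hard, and the value problem is $\p^{\cep}$-hard under many-one reductions with polynomial advice. A $\pp$ bound for binary rates would therefore imply $\p^{\cep}\subseteq\pp/\poly$. We construct an oracle relative to which this inclusion is false.
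\end{abstract}

\section{Introduction}

Probabilistic systems that stop after polynomially many steps are usually analysed by counting. Their expected reward is a sum over exponentially many runs, each of which is easy to evaluate, and comparing this sum with a threshold is typically $\pp$-complete~\cite{LGM}. If a player first fixes a plan, one arrives at $\np^\pp$.

Wittbold, Bernemann, Heckel, Heindel and K\"onig~\cite{WBHHK} carried out such an analysis for concurrent systems. In their stochastic decision Petri nets (SDPNs), enabled transitions compete according to their rates, a player may deactivate some transitions, and rewards are paid for marking places. For constant policies they proved that the value problem is in $\p$ for free-choice occurrence nets, and $\pp$-complete for safe, acyclic, free-choice (SAFC) nets. The corresponding policy problems are complete for $\np$ and $\np^\pp$. Their Proposition~5.1 states the upper bounds $\pp$ and $\np^\pp$ for all nets with polynomially long runs. They name the removal of the free-choice condition as a goal for further work.

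Without free choice, the competitors of a transition depend on what has happened elsewhere in the net. Rates are then normalised by a sum that varies from marking to marking. If rates are written in binary, exponentially many different denominators can occur. The proof of the general $\pp$ bound simulates the net with fair coins, which in bounded time is only possible up to a small error. This is harmless if the value cannot be extremely close to the threshold without being equal to it. We will see that it can, and that such small differences carry computational power.

Our contributions are as follows. We show that every succinctly described sum of exponentially many fractions is \emph{exactly} the value of an occurrence net of depth two with signed rewards (Proposition~\ref{prop:realise}). As a consequence, dropping free choice from occurrence nets raises the two problems from $\p$ and $\np$ to $\pp$ and $\np^\pp$, even if all rates are $1$. For binary rates we construct nets whose value is doubly exponentially close to an integer (Theorem~\ref{thm:gap}). With these we prove that the value problem is $\p^{\cep}$-hard under many-one reductions with polynomial advice (Theorem~\ref{thm:hard}), and that the policy problem is $\posslp$-hard without advice (Proposition~\ref{prop:posslp}). Finally we give an oracle relative to which $\p^{\cep}\not\subseteq\pp/\poly$ (Theorem~\ref{thm:oracle}). So a $\pp$ bound for binary rates would imply an inclusion that has no relativizing proof. The same oracle gives a relativized negative answer to a question of de Campos, Stamoulis and Weyland~\cite{CSW} on counting with rational weights.

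The results of~\cite{WBHHK} for free-choice nets are not affected, and neither is their general bound for unary rates. We do not prove unconditionally that the value problem lies outside $\pp$, which would separate $\pp$ from $\mathsf{PSPACE}$. One arithmetic ingredient, Lemma~\ref{lem:beta}, is taken from Meiburg's recent upper bound for $\posslp$~\cite{Meiburg}.

The longer proofs are sketched in the text and given in full in the appendix.

\section{Preliminaries}

Logarithms are to base $2$, and $|v|$ is the number of ones in a bit string $v$.

\paragraph*{Complexity Classes:}
A function is in $\gapp$ if it is a sum of exponentially many integers, each computable in polynomial time from the input and its index. This class is closed under exponential sums and polynomial products~\cite{FFK}, and its functions can be evaluated in polynomial time with a $\pp$ oracle. The classes $\pp$ and $\cep$ consist of the languages $\{x\mid g(x)>0\}$ and $\{x\mid g(x)=0\}$, respectively, for $g\in\gapp$.

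We write $\le_p$ for polynomial-time many-one reducibility. We write $\adv$ if the reduction also receives an advice string of polynomial length that depends only on the length of the input. Giving such advice to a $\pp$ machine yields $\pp/\poly$, which is closed under $\adv$.

A straight-line program computes an integer from $1$ by additions, subtractions and multiplications. The problem $\posslp$ asks whether this integer is positive~\cite{ABKM}. The best upper bound known to us is $\bpp^\pp\cap\p^{\np^\pp}$~\cite{Meiburg}.

\paragraph*{Stochastic Decision Petri Nets:}
We use the model of~\cite{WBHHK}. An SDPN is a marked Petri net with places $P$ and transitions $T$, together with rates $\Lambda(t)>0$, a set $C\subseteq T$ of controllable transitions and a reward function $R\colon\mathcal P(P)\to\mathbb Q$, listed on its support. Since only ratios of rates matter, we take rates to be integers. They are written in binary unless stated otherwise. Pre-sets of transitions are non-empty.

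A \emph{policy} is always a constant policy, that is, a set $D\subseteq C$ of deactivated transitions. In each step one of the enabled transitions outside $D$ fires, chosen with probability proportional to its rate. The value of $D$ is
\[
\val^D=\sum_{Q\subseteq P}R(Q)\cdot\mathbb P^D(\text{each place of $Q$ is marked at some time}).
\]
For a class $\mathcal N$ of nets, $\mathcal N\VAL$ asks whether $\val^D>p$ for a given net, policy $D$ and rational $p$. The problem $\mathcal N\POL$ asks whether such a $D$ exists. The requirement $p>0$ of~\cite{WBHHK} can always be met by rewarding an isolated marked place.

For a polynomial $\varphi$ with $\varphi(n)\ge n$, the class $\bpn$ contains the nets whose runs have length at most $\varphi(|P|+|T|)$. An \emph{occurrence net} is a safe acyclic net in which each place has at most one producer, initially marked places have none, and no node causally depends on two distinct transitions with a common input place. Its \emph{depth} is the largest number of transitions on a directed path. We write $\on$ for the class of occurrence nets of depth at most two in which only single places are rewarded. Thus $\on\subseteq\bpn$. A net is \emph{free-choice} if any two pre-sets are equal or disjoint; this is not required in $\on$.

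\paragraph*{Succinct Sums:}
A \emph{fraction sum} is a Boolean circuit that maps each index $y\in\{0,1\}^n$ to binary integers $a_y$ and $b_y\ge1$. We identify it with its value $\sum_y a_y/b_y$. An \emph{integer sum} is the special case without denominators. A \emph{floating-point sum} is a circuit that outputs binary integers $a_y$ and $e_y\ge0$, and has value $\sum_y a_y2^{e_y}$. The problems $\fracp$ and $\floatp$ ask whether a given fraction sum, respectively floating-point sum, is positive. Up to complementation, $\fracp$ is complete for the class $\pp_{\mathbb Q}^{(\mathrm{pt})}$ of~\cite{CSW}.

A \emph{family} $(S_x)$ of sums is given by one circuit with additional inputs $x$. Sums and products of polynomially many fraction sums can be written as fraction sums in polynomial time, and so can the sum of all members of a family. Positivity of an integer sum is $\pp$-complete. The existence of a positive member in a family of integer sums is $\np^\pp$-complete~\cite{LGM}.

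\section{Stochastic decision Petri nets as sums of fractions}

We begin with what can be obtained by summing over all runs.

\begin{proposition}\label{prop:sum}
Given a net in $\bpn$ and a policy $D$, a fraction sum with value $\val^D$ can be computed in polynomial time. If the rates are unary, then $\bpn\VAL\in\pp$ and $\bpn\POL\in\np^\pp$.
\end{proposition}

\begin{proof}
Let $\ell=\varphi(|P|+|T|)$. The indices encode the words over $T$ of length at most $\ell$. A maximal firing sequence under $D$ contributes its payoff times the product of its step probabilities. All other indices contribute $0$.

Let $\lambda$ be the sum of all rates, and let $c$ be a common denominator of the rewards and the threshold $p$. Multiplication by $c(\lambda!)^\ell$ makes every term an integer. For unary rates this factor has polynomial length, so $c(\lambda!)^\ell(\val^D-p)$ is a $\gapp$ function. For the policy problem we guess $D$. \qed
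\end{proof}

For SAFC nets a short common denominator exists even with binary rates. By the product formula in~\cite[Section~6]{WBHHK}, it suffices to take one factor for each set of conflicting transitions. Without free choice, Proposition~\ref{prop:sum} has an exact converse.

\begin{proposition}\label{prop:realise}
The following can be computed in polynomial time:
\begin{enumerate}
\item[(a)] from a fraction sum $S$, a net in $\on$ without controllable transitions whose value is $S$;
\item[(b)] from a family $(S_x)$ of fraction sums, a net in $\on$ and a rational $p$ with $\max_D\val^D=p+\max_xS_x$.
\end{enumerate}
For integer sums, all rates can be chosen to be $1$.
\end{proposition}

\begin{proofsketch}
It suffices to realise sums $\sum_v1/b(v)$, where $v$ ranges over the models of a formula in conjunctive normal form and the bits of $b(v)-1$ are among the variables. The net draws a random assignment. Each falsified clause enables a transition that competes with a transition $\mathit{go}$ of rate $\theta$. After $\mathit{go}$, a final race is won with probability $1/b(v)$.

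This would work if $\mathit{go}$ waited for all other transitions, but it may fire at any time. However, the winning probability $F(\theta)$ is a rational function of $\theta$ with a known denominator of polynomial degree. The reason is that $\mathit{go}$ is never enabled together with a transition of large rate. The ideal case $F(0)$ is therefore a linear combination of polynomially many values $F(1),F(2),\dots$. We put the corresponding nets side by side and use the coefficients as rewards. \qed
\end{proofsketch}

\begin{example}
Take one variable $v$, the single clause $(v)$ and $b\equiv1$. The net loses only if it first sets $v=0$ and the clause then beats $\mathit{go}$. Hence
\[
F(\theta)=1-\frac1{(\theta+2)(\theta+1)}.
\]
The quadratic $H(\theta)=(\theta+1)(\theta+2)F(\theta)$ satisfies $H(0)=3H(1)-3H(2)+H(3)$. Three copies with rewards $18,-36,20$ thus have value
$18\cdot\frac56-36\cdot\frac{11}{12}+20\cdot\frac{19}{20}=1$, which is the number of models.
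\end{example}

Propositions~\ref{prop:sum} and~\ref{prop:realise} together give the following.

\begin{corollary}\label{cor:equiv}
The problems $\on\VAL$, $\bpn\VAL$ and $\fracp$ are equivalent under $\le_p$.
\end{corollary}

\section{Nets with doubly exponentially small gaps}

In the nets considered here, every run has probability at least $2^{-\poly}$. A doubly exponentially small number can thus only arise by cancellation. For $n\ge1$ and $L=2^n$ let
\[
\beta_n=\int_0^1z^L(1-z)^L\,dz=\sum_{i=0}^L\frac{(-1)^i\binom Li}{L+i+1},
\qquad\text{so that}\qquad 0<\beta_n<4^{-L}.
\]
The denominators are short, but the numerators have exponentially many bits. The next lemma replaces them by short ones, at the price of adding an integer. Its idea is due to~\cite{Meiburg}; we include a proof of the form that we need.

\begin{lemma}\label{lem:beta}
Given $n$ in unary and a straight-line program for an integer $X$, one can compute in polynomial time a fraction sum $S$ with $S-X\beta_n\in\mZ$.
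\end{lemma}

\begin{proofsketch}
Each numerator matters only modulo the prime powers dividing its denominator. Modulo a prime power, a coefficient of $Xz^L(1-z)^L$ is a sum over roots of unity in small extension rings. Each summand can be evaluated by repeated squaring. \qed
\end{proofsketch}

\begin{theorem}\label{thm:gap}
In time polynomial in $n$ one can construct a net in $\on$, with binary rates and without controllable transitions, whose value $\val$ satisfies
\[
r<\val<r+2^{-2^n}
\]
for an integer $r$ of polynomial length. Conversely, in a $\bpn\VAL$ instance of size $s$, either $\val^D=p$ or $|\val^D-p|\ge2^{-2^{\poly(s)}}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:beta} with $X=1$, and then Proposition~\ref{prop:realise}(a). The integer $r$ is short because $|\val|$ is at most the sum of the absolute values of the rewards. For the converse, $\val^D-p$ is a fraction sum by Proposition~\ref{prop:sum}, and the product of all its denominators is at most $2^{2^{\poly(s)}}$. \qed
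\end{proof}

In particular, no approximation to polynomially many digits distinguishes the value of these nets from the threshold $r$.

\section{Complexity analysis for occurrence nets}

\subsection{Complexity for unit rates}

For free-choice occurrence nets the value and policy problems lie in $\p$ and $\np$~\cite[Proposition~5.7]{WBHHK}. These bounds depend on free choice even in the simplest setting.

\begin{proposition}\label{prop:unit}
For nets in which all rates are $1$, the problem $\on\VAL$ is $\pp$-complete and $\on\POL$ is $\np^\pp$-complete.
\end{proposition}

\begin{proof}
Membership follows from Proposition~\ref{prop:sum}, and hardness from Proposition~\ref{prop:realise} for integer sums. \qed
\end{proof}

\subsection{Complexity for binary rates}

We first record an upper bound, which limits the lower bounds one can expect. Its second step is a special case of~\cite[Lemma~6]{Meiburg} that has a short direct proof.

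\begin{proposition}\label{prop:upper}
We have $\fracp\le_p\floatp$ and $\floatp\in\bpp^\pp$. Hence $\bpn\VAL\in\bpp^\pp$ and $\bpn\POL\in\np^\pp/\poly$.
\end{proposition}

\begin{proof}
Let $S=\sum_ya_y/b_y$ have at most $2^n$ terms, with $|a_y|,b_y<2^n$. Put $K=n2^n+2n+2$. If $S>0$, then $2^KS\ge2^{2n+2}$. The integer $S'=\sum_ya_y\lfloor2^K/b_y\rfloor$ differs from $2^KS$ by less than $2^{2n}$. So $S>0$ iff $S'-2^{2n}>0$. For $0\le i\le K$, bit $i$ of $\lfloor2^K/b\rfloor$ is $1$ iff $(2^{K-i}\bmod 2b)\ge b$, which can be tested in polynomial time. Thus $S'-2^{2n}$ is a floating-point sum.

Now consider a floating-point sum with $\sum_y|a_y|\le W$ and all $e_y<E$, where $W$ and $E$ have polynomial length. For $0\le k\le E$ let $Y_k=\sum_{y:\,e_y\ge k}a_y2^{e_y-k}$. We need the sign of $Y_0$, and we have
\[
Y_E=0,\qquad|Y_k-2Y_{k+1}|\le W,\qquad|Y_0-2^kY_k|\le2^kW.
\]
The non-zero integers $Y_k-t$ with $|t|\le3W$ have only exponentially many prime divisors in total. So with high probability a random prime $\pi>6W$ of suitable polynomial length divides none of them. The oracle gives $Y_k\bmod\pi$. For such a prime, this residue tells us whether $|Y_k|\le3W$, and if so it determines $Y_k$.

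If $|Y_0|\le W$ we are done. Otherwise bisection finds a $k$ with $|Y_k|>W\ge|Y_{k+1}|$. Then $|Y_k|\le3W$, so we know $Y_k$, and it has the sign of $Y_0$. The last claim follows from $\bpp^\pp\subseteq\p^\pp/\poly$. \qed
\end{proof}

We now reverse the first reduction. Although its rates have only polynomially many bits, a net can compute with weights of doubly exponential range.

\begin{theorem}\label{thm:hard}
For binary rates, $\on\VAL$ and $\floatp$ are equivalent under $\adv$. Moreover, $\on\VAL$ is $\p^{\cep}$-hard under $\adv$.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:equiv} and Proposition~\ref{prop:upper}, it suffices to show that $\floatp\adv\fracp$ and that $\floatp$ is $\p^{\cep}$-hard under $\le_p$.

Consider a floating-point sum of size $n$, so that its exponents have at most $n$ bits. Lemma~\ref{lem:beta} yields fraction sums $S,S_0,\dots,S_{n-1}$ for which there are integers $r,r_0,\dots,r_{n-1}$ with
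\[
S-r=\beta_n,\qquad S_i-r_i=2^{2^i}\beta_n.
\]
These $n+1$ integers have polynomial length and depend only on $n$. They are the advice. Put $U_{i,0}=S-r$ and $U_{i,1}=S_i-r_i$, and let $e_{y,i}$ be bit $i$ of $e_y$. Then
\[
\sum_ya_y\prod_{i=0}^{n-1}U_{i,e_{y,i}}=(\beta_n)^n\sum_ya_y2^{e_y}.
\]
The left-hand side is the sum of a family of products of fraction sums, hence a fraction sum. It has the same sign as the input.

For hardness we adapt the argument of Krentel~\cite{Krentel}. Take a polynomial-time machine that asks questions of the form ``$g(q)\ne0$?'' for some $g\in\gapp$. We may assume that on the given input it asks exactly $k$ questions and respects its time bound, whatever the answers are. For an answer sequence $u\in\{0,1\}^k$, let $q_i(u)$ be the $i$-th question. Let $s(u)$ be $1$ if the machine accepts and $-1$ otherwise. The function
\[
G(u)=\prod_{i:\,u_i=1}g(q_i(u))^2
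\]
is in $\gapp$, and $0\le G(u)<2^\ell$ for a polynomially bounded $\ell$.

Read $u$ as an integer, with the first answer most significant. The true answer sequence $u^*$ has $G(u^*)\ge1$. If $u>u^*$, then at the first difference $u$ wrongly claims that some value is non-zero, so $G(u)=0$. In the floating-point sum
\[
\sum_us(u)\,G(u)\,2^{(\ell+1)u}
\]
the terms with $u<u^*$ total less than $2^{(\ell+1)u^*}$ in absolute value. Its sign is therefore $s(u^*)$. \qed
\end{proof}

\begin{corollary}\label{cor:consequence}
If $\bpn\VAL$, or just $\on\VAL$, is in $\pp$ or even in $\pp/\poly$ for binary rates, then $\p^{\cep}\subseteq\pp/\poly$.
\end{corollary}

In the policy problem no advice is needed, since the player can supply the missing integer.

\begin{proposition}\label{prop:posslp}
For binary rates, $\posslp\le_p\on\POL$. In particular, the bound $\bpn\POL\in\np^\pp$ for binary rates would imply $\posslp\in\np^\pp$.
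\end{proposition}

\begin{proof}
A program with $n\ge1$ instructions computes an integer $X$ with $|X|\le2^{2^n}$, so $|X\beta_n|<1/4$. Lemma~\ref{lem:beta} gives a fraction sum $S=r^*+X\beta_n$ with $r^*\in\mZ$. From the size of its circuit we obtain a polynomially bounded $k$ with $|r^*|<2^k$. Consider the family
\[
S_r=(S-r)\bigl(\tfrac12-(S-r)\bigr),\qquad-2^k\le r<2^k.
\]
We have $S_r>0$ iff $0<S-r<1/2$, which holds iff $r=r^*$ and $X>0$. Now apply Proposition~\ref{prop:realise}(b). \qed
\end{proof}

\section{An oracle separation for $\pp$ with advice}\label{sec:oracle}

It remains to examine the inclusion in Corollary~\ref{cor:consequence}. Beigel~\cite{Beigel} gave an oracle with $\p^\np\not\subseteq\pp$. This does not help here, because $\p^\np\subseteq\pp/\poly$ holds relative to every oracle~\cite{TO}. We show that exact counting behaves differently.

\begin{theorem}\label{thm:oracle}
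There is an oracle relative to which $\p^{\cep}\not\subseteq\pp/\poly$.
\end{theorem}

For a given $n$ let $W=2^n$, $M=W^2$ and $m=M^2$. A \emph{word} is a string $v\in\{0,1\}^{2W}$, and its \emph{imbalance} is $|v|-W$. A \emph{row} is a sequence of $W$ words. Its \emph{level} is the position of its last word of non-zero imbalance, or $0$ if there is none. A \emph{table} consists of $M$ rows. The following definition describes what a $\pp$ machine with advice can do with a table.

\begin{definition}
A \emph{scheme of complexity $d$} assigns a string $\alpha(A)\in\{0,1\}^d$ to each table $A$. For all $\alpha\in\{0,1\}^d$ and $1\le j\le M$, it has a polynomial $G_{\alpha,j}$ of degree at most $d$ in the bits of the table. On all tables these polynomials take non-zero integer values of absolute value at most $2^d$. We require that $G_{\alpha(A),j}(A)>0$ iff row $j$ of $A$ has even level.
\end{definition}

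The string $\alpha(A)$ may depend on the whole table, and each polynomial may read all rows. We will turn a scheme into approximations of $m$ independent parities. Let $\Omega=(\{0,1\}^W)^m$. Call $Z\subseteq\Omega$ \emph{approximable} if for each $b\in\{1,\dots,m\}$ there are real polynomials $F_b,E_b$ in all $mW$ bits, of degree at most $\sqrt W/8$, such that for all $z\in Z$
\[
E_b(z)>0,\qquad|F_b(z)|\le E_b(z),\qquad
\left|\frac{F_b(z)}{E_b(z)}-(-1)^{|z_b|}\right|\le\frac1{4m}.
\]

\begin{lemma}\label{lem:large}
Let $d$ be a polynomial and let $n$ be sufficiently large. If a scheme of complexity $d(n)$ exists, then there is an approximable set $Z$ with $|Z|\ge2^{-m/64}|\Omega|$.
\end{lemma}

\begin{proofsketch}
The logarithm of $|G|$ ranges over a short interval, so it cannot keep growing as the level of a row rises. At some point, appending an unbalanced word flips the sign of $G$ without increasing its magnitude much on average. Composing with a suitable univariate polynomial then gives a polynomial that is larger on balanced words than on unbalanced ones. By padding, this detects any prescribed value of $|z_b|$, and hence its parity.

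Such a point must be found for all rows at once, although they influence one another through the advice and the polynomials. We obtain it as a Nash equilibrium of a game with one player per row. Each advice string serves $M$ rows, so we can afford to fix all the advice strings that are used. \qed
\end{proofsketch}

\begin{lemma}\label{lem:small}
For sufficiently large $n$, every approximable set $Z$ satisfies $|Z|\le2e^{-m/32}|\Omega|$.
\end{lemma}

\begin{proofsketch}
On $Z$, a Fourier character of high degree in one block can be replaced by its complement in that block times the approximate parity. Most characters are thus close to a space of small dimension. A rank argument bounds $|Z|$. \qed
\end{proofsketch}

\begin{proof}[of Theorem~\ref{thm:oracle}]
The oracle strings of length $4n+1$ encode a table. Consider the language of all $j\in\{0,1\}^{2n}$, $n\ge1$, such that row $j$ of this table has even level. The sum of the squared imbalances from a given position onwards is a relativized $\gapp$ function. So binary search puts the language in $\p^{\cep}$, relative to every oracle.

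We treat all pairs of a clocked $\pp$ oracle machine and a polynomial advice length in turn. For the current pair, choose a large $n$ such that no string of length $4n+1$ has been decided yet. Decide all other strings that the machine could query on inputs of length $2n$ with advice. Let $g_{\alpha,j}(A)$ be the number of accepting minus the number of rejecting paths on input $j$, with advice $\alpha$ and table $A$. For a suitable polynomial $d$, the functions $G_{\alpha,j}=2g_{\alpha,j}-1$ have degree at most $d(n)$ and take odd values of absolute value at most $2^{d(n)}$.

If every table had an advice string that is correct for all $j$, we would have a scheme of complexity $d(n)$. Lemmas~\ref{lem:large} and~\ref{lem:small} rule this out. We put a table without correct advice into the oracle and continue with the next pair. \qed
\end{proof}

\begin{corollary}\label{cor:weighted}
Relative to some oracle, $\pp_{\mathbb Q}^{(\mathrm{pt})}\not\subseteq\pp/\poly$.
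\end{corollary}

\begin{proof}
The two reductions in the proof of Theorem~\ref{thm:hard}, from $\p^{\cep}$ to $\floatp$ and from $\floatp$ to $\fracp$, work unchanged for circuits with oracle gates. Apply Theorem~\ref{thm:oracle} and the closure of $\pp/\poly$ under complement and $\adv$. \qed
\end{proof}

A fraction sum is proportional to the expected payoff of a very simple process: draw $y$ uniformly, then pay $a_y$ with probability $1/b_y$. By Corollary~\ref{cor:weighted}, no relativizing simulation argument puts the threshold problem for such processes in $\pp$.

\section{Conclusion}

Free choice plays two roles in the analysis of SDPNs. It makes the value of an occurrence net easy to compute, and it keeps the denominators of an acyclic safe net short. Both properties are lost in occurrence nets of depth two with signed rewards. For unit rates these nets are as hard as SAFC nets. For binary rates their value problem is equivalent, with advice, to the sign problem for exponentially long floating-point sums. It lies in $\bpp^\pp$, and it is not in $\pp$ unless $\p^{\cep}\subseteq\pp/\poly$.

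\paragraph*{Related Work:}
The model, the decision problems and the free-choice classification are due to Wittbold et al.~\cite{WBHHK}. For sound free-choice workflow nets, expected rewards can be computed in polynomial time~\cite{EHS}, while expected execution time is $\#\p$-hard~\cite{MEO}. The interference of conflict and concurrency that we exploit is known as confusion. It is treated in~\cite{AB,BMM} by assigning probabilities locally, which gives a different semantics from the race studied here. Interpolation is a standard tool in counting reductions~\cite{Valiant}. We apply it to a firing rate and let the reward function carry it out.

Earlier $\posslp$-hardness results for probabilistic systems, such as recursive Markov chains~\cite{EY} and cost chains~\cite{HK}, use runs of unbounded or exponential length. The acyclic cost chains of~\cite{HK} stay within $\pp$. In our nets every transition fires at most once.

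De Campos, Stamoulis and Weyland~\cite{CSW} observed that sums of rational weights can have exponential length. They proved that the threshold problem is in $\pp$ when the sum is short, and left open whether polynomial-time computable rational weights add power in general. Meiburg~\cite{Meiburg} uses the integral $\beta_n$, together with residues computed in Galois rings, to improve the upper bound of~\cite{ABKM} for $\posslp$. That manuscript also treats exact rational weighted counting, and we claim no priority for Lemma~\ref{lem:beta} or Proposition~\ref{prop:upper}. Coefficients of arithmetic circuits were extracted by sums over finite fields in~\cite{KS}. What we add is the use of these small numbers as weights in a hardness proof, and their exact realisation by nets.

Deterministic reductions to $\cep$ were studied by Green~\cite{Green}. Our oracle language is a variant of Beigel's ODD-MAX-BIT~\cite{Beigel}. The idea of following the growth of a polynomial comes from that paper; see also Aaronson~\cite{Aaronson}. The univariate polynomial in Lemma~\ref{lem:large} is modelled on those of Newman~\cite{Newman} and of Beigel, Reingold and Spielman~\cite{BRS}. Lemma~\ref{lem:small} adapts Smolensky's degree reduction~\cite{Smolensky}. We are not aware of an earlier oracle separating $\p^{\cep}$ from $\pp/\poly$.

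\paragraph*{Future Work:}
We were not able to remove the advice from Theorem~\ref{thm:hard}. It would suffice to compute the integers $r,r_0,\dots,r_{n-1}$ in polynomial time. It also remains open whether the policy problem for binary rates is in $\np^\pp$. By Proposition~\ref{prop:upper} this would follow from $\bpp^\pp=\p^\pp$, and by Proposition~\ref{prop:posslp} it requires the same bound for $\posslp$. Finally, we do not know whether the results for binary rates hold for occurrence nets of depth one, or with a single rewarded place.

\appendix

\section{Proof of Proposition~\ref{prop:realise}}

We treat a family with parameters $x_1,\dots,x_k$. Part (a) is the case $k=0$.

\paragraph*{Normal form:}
Let $\psi$ be a formula in conjunctive normal form over the parameters and further variables $v_1,\dots,v_n$, of which the first $\ell$ are distinguished. Put
\[
U_\psi(x)=\sum_{v:\ \psi(x,v)\text{ holds}}\ \frac1{1+\sum_{j=1}^\ell2^{j-1}v_j}.
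\]
We can write $S_x=U_{\psi^+}(x)-U_{\psi^-}(x)$ as follows. The formula $\psi^\pm$ has variables for the index $y$, for a binary counter $c$, and for the gates of a circuit that computes $a_y$ and $b_y-1$ and tests $0\le c<\pm a_y$. Its clauses say that the gate values are correct, that the test succeeds, and that $v_1,\dots,v_\ell$ are the bits of $b_y-1$. For fixed $x$, each $y$ then extends to exactly $\max(\pm a_y,0)$ models. For integer sums we take $\ell=0$. After deleting tautological clauses and repeated literals, no clause mentions a variable twice.

\paragraph*{The basic net:}
For such a formula $\psi$ and an integer $\theta\ge1$ we define a net $N_\theta$. Below, $\xi$ ranges over all variables including the parameters, and $\kappa$ over the clauses. The initially marked places are $s$ and all $p_\xi$. The other places are $s'$, $g$, $q_1,\dots,q_\ell$, and a place $p_{\xi,\kappa}$ whenever $\xi$ occurs in $\kappa$.

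For $c\in\{0,1\}$, let $O_{\xi,c}$ contain the places $p_{\xi,\kappa}$ for which $\xi=c$ falsifies the literal on $\xi$ in $\kappa$. For $j\le\ell$, the set $O_{v_j,1}$ also contains $q_j$. The transitions are:
\[
\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\text{transition}&\text{pre-set}&\text{post-set}&\text{rate}\\ \hline
\mathit{set}_{\xi,c}&\{p_\xi\}&O_{\xi,c}&1\\
\mathit{fail}_\kappa&\{s\}\cup\{p_{\xi,\kappa}\mid\xi\text{ occurs in }\kappa\}&\emptyset&1\\
\mathit{go}&\{s\}&\{s'\}&\theta\\
\mathit{lose}_j\ (1\le j\le\ell)&\{s',q_j\}&\emptyset&2^{j-1}\\
\mathit{win}&\{s'\}&\{g\}&1
\end{array}
\]
Each place has at most one producer. The causes of $\mathit{fail}_\kappa$ set distinct variables, and the causes of $\mathit{lose}_j$ are $\mathit{go}$ and $\mathit{set}_{v_j,1}$. So there are no self-conflicts, and $N_\theta$ is an occurrence net of depth two.

The controllable transitions are the $\mathit{set}$ transitions of the parameters. Call a policy $D$ \emph{admissible} if it leaves at least one of them active for each parameter. Fix such a $D$. Let $X_D\subseteq\{0,1\}^k$ be the set of parameter values it allows, and let $F(\theta)$ be the probability of marking $g$.

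\paragraph*{Extrapolation:}
While $s$ is marked, the marking is determined by the partial assignment $\sigma$ chosen so far. The total rate of the enabled active transitions is $\theta+\delta(\sigma)$. Here $\delta(\sigma)$ counts the active $\mathit{set}$ transitions of unassigned variables and the clauses all of whose literals are false under $\sigma$. It is at most $K=2(k+n)+(\text{number of clauses})$. It is zero exactly when $\sigma$ is a total assignment that satisfies $\psi$.

Let $w(\sigma)$ be the probability of marking $g$ after $\mathit{go}$ has fired at $\sigma$. It does not depend on $\theta$, since $\mathit{go}$ is never enabled again. We have
\[
F(\theta)=\sum_{\sigma_0,\dots,\sigma_t}\frac{\theta\,w(\sigma_t)}{\prod_{i=0}^t(\theta+\delta(\sigma_i))}.
\]
The sum is over all chains that start at the empty assignment and assign one variable per step, as allowed by $D$.

Only the last member of a chain can have $\delta=0$, and then the factor $\theta$ cancels. Put
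\[
E(\theta)=\prod_{i=1}^K(\theta+i)^{k+n+1},\qquad J=K(k+n+1).
\]
Then $E(\theta)F(\theta)$ agrees with a polynomial $H(\theta)$ of degree at most $J$.

Only chains that end in a model contribute to $H(0)$. Along such a chain no clause is falsified. Hence the sum of $\prod_{i<t}1/\delta(\sigma_i)$ over the chains ending in a given model $(x,v)$ with $x\in X_D$ is the probability that the $\mathit{set}$ transitions on their own produce $(x,v)$. This probability is $2^{-n}/|X_D|$. When $\mathit{go}$ fires at this model, exactly $\mathit{win}$ and the $\mathit{lose}_j$ with $v_j=1$ become enabled, so $w(x,v)=1/(1+\sum_j2^{j-1}v_j)$. Therefore
\[
H(0)=\frac{E(0)}{2^n|X_D|}\sum_{x\in X_D}U_\psi(x).
\]
The $(J+1)$-st finite difference of $H$ vanishes, which gives
\[
\frac1{|X_D|}\sum_{x\in X_D}U_\psi(x)=\sum_{\theta=1}^{J+1}\rho_\theta F(\theta),
\qquad
\rho_\theta=(-1)^{\theta+1}\binom{J+1}\theta\frac{2^nE(\theta)}{E(0)}.
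\]
The numbers $\rho_\theta$ do not depend on $D$ and can be computed in polynomial time.

\paragraph*{The complete net:}
Take the nets $N_1,\dots,N_{J+1}$ for $\psi^+$, with reward $\rho_\theta$ on the place $g$ of $N_\theta$. Do the same for $\psi^-$, with its own coefficients negated. These copies are disjoint, except that we identify the places $p_\xi$ and the transitions $\mathit{set}_{\xi,c}$ of the parameters, uniting their post-sets. The result is in $\on$.

A transition outside a given copy does not touch the places of that copy. Given that the next transition belongs to the copy, it is chosen in proportion to the rates within the copy. All runs are finite and maximal, so the transitions of each copy fire with the same distribution as in isolation. Thus an admissible $D$ has value $|X_D|^{-1}\sum_{x\in X_D}S_x$. This proves (a).

For (b), let $\rho$ be the sum of the absolute values of all rewards so far. Give each controllable transition a new output place with reward $2\rho+1$, and let $p=k(2\rho+1)$. An admissible policy now has value $p$ plus an average of the $S_x$, and this is at least $p-\rho$. Every other policy has value at most $p-\rho-1$. Each singleton occurs as some $X_D$, so the maximal value is $p+\max_xS_x$.

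Finally, if $\ell=0$, only $\mathit{go}$ has a rate other than $1$. Replace $\mathit{go}$, $s'$, $\mathit{win}$ and $g$ by $\theta$ copies with unit rates that all start from $s$. Reward every copy of $g$ like $g$. The probabilities of marking these copies add up to $F(\theta)$, so the values do not change. \qed

\section{Proof of Lemma~\ref{lem:beta}}

Write $f(z)=Xz^L(1-z)^L=\sum_{j=0}^{2L}f_jz^j$, so that $X\beta_n=\sum_jf_j/(j+1)$. For a prime $\pi$ dividing $j+1$, let $\pi^e$ be its exact power in $j+1$, and let $c_{j,\pi}$ be the inverse of $(j+1)/\pi^e$ modulo $\pi^e$. By the Chinese remainder theorem, $1/(j+1)-\sum_\pi c_{j,\pi}/\pi^e$ is an integer. Hence
\begin{equation}\label{eq:partial}
X\beta_n\equiv\sum_{j=0}^{2L}\ \sum_{\pi\mid j+1}\frac{c_{j,\pi}f_j}{\pi^e}\pmod{\mZ}.
\end{equation}

Fix $j$ and $\pi$. Let $q=\pi^{n+2}$, so that $q-1>2L$, and let $\mathcal R=\mZ/\pi^e\mZ$. Let $\mathcal H$ be the set of monic irreducible polynomials $h\ne z$ over $\mathbb F_\pi$ whose degree divides $n+2$. Their product is $z^{q-1}-1$. We lift their coefficients to $\{0,\dots,\pi-1\}$ and define
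\[
\mathcal R_h=\mathcal R[z]/(h),\qquad\omega_h=z^{q^e}\in\mathcal R_h.
\]
For $a\in\mathcal R_h$, let $\Tr_h(a)\in\mathcal R$ be the trace of multiplication by $a$ on the free $\mathcal R$-module $\mathcal R_h$.

In $\mathcal R_h$ we have $z^{q-1}\equiv1\pmod\pi$. It follows that $\omega_h\equiv z\pmod\pi$. It also follows that $\omega_h^{q-1}=1$, because $(1+\pi a)^{\pi^e}=1$ for all $a\in\mathcal R_h$. Thus $z\mapsto(\omega_h)_h$ defines a homomorphism of $\mathcal R$-algebras
\[
\mathcal R[z]/(z^{q-1}-1)\longrightarrow\prod_{h\in\mathcal H}\mathcal R_h.
\]
Both sides are free of rank $q-1$. Modulo $\pi$ the map is the Chinese remainder isomorphism. So its determinant is a unit, and the map is itself an isomorphism.

On the left, the trace of $z^i$ is $q-1$ if $q-1$ divides $i$, and $0$ otherwise. Since $q-1>2L$, comparing traces gives
\[
f_j=(q-1)^{-1}\sum_{h\in\mathcal H}\Tr_h\bigl(f(\omega_h)\,\omega_h^{\,q-1-j}\bigr)\qquad\text{in }\mathcal R.
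\]

Let $S$ have one term for each triple $(j,\pi,h)$ as above. Its denominator is $\pi^e$, and its numerator is the least non-negative residue of
\[
c_{j,\pi}(q-1)^{-1}\Tr_h\bigl(f(\omega_h)\,\omega_h^{\,q-1-j}\bigr).
\]
By~\eqref{eq:partial}, $S-X\beta_n$ is an integer. A triple has $O(n^2)$ bits. Valid triples can be recognised in polynomial time, as both primality~\cite{AKS} and irreducibility over $\mathbb F_\pi$ can. The numerator is computed in polynomial time by running the program for $X$ modulo $\pi^e$ and by repeated squaring in $\mathcal R_h$. \qed

\section{Proofs for Section~\ref{sec:oracle}}

\subsection{Proof of Lemma~\ref{lem:large}}

Write $d=d(n)$ and $B=2(d+1)^2$. Define
\[
h(y)=\prod_{i=0}^d(y^2+2^iy+4^i).
\]
For an integer $y$ with $|y|\le2^d$, each factor is a positive integer below $2^{2d+2}$. Hence $0\le\log h(y)\le B$. Moreover,
\begin{equation}\label{eq:h}
\log h(-y)\le\log h(y)-1\qquad\text{for }1\le y\le2^d.
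\end{equation}
Indeed, no factor is larger at $-y$ than at $y$. For the factor with $c=2^i\le y\le2c$ we have $y^2-3cy+c^2\le0$, so it is at most half as large.

\paragraph*{Fixing the statistics:}
We index the $m=M^2$ blocks of $z\in\Omega$ by pairs $(j,i)$ with $1\le j\le M$ and $i\in\mZ/M\mZ$. The \emph{profile} of $z$ lists, for each $j$, the distribution $\nu_j$ of $|z_{j,i}|$ for a uniformly random $i$. There are at most $(M+1)^{(W+1)M}$ profiles. Fix a most frequent one, and let $Z_0$ be the set of all $z$ with this profile.

\paragraph*{The game:}
A \emph{type} is a sequence $w$ of at most $W$ non-zero integers in $[-W,W]$. A \emph{random row of type $w$} consists of independent words, each uniform among those of a prescribed imbalance. The prescribed imbalances are the entries of $w$, followed by zeros. The level of this row is the length $\len(w)$. Let $w\cdot t$ be $w$ extended by $t$ if $t\ne0$ and $\len(w)<W$, and let $w\cdot t=w$ otherwise.

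Fix $k\in\{0,\dots,W\}$. Each of $M$ players chooses a type $w_j$. The payoff of player $j$ is
\[
\mE\bigl[\log h\bigl(|G_{\alpha(A),j}(A)|\bigr)\bigr]-\tfrac12\len(w_j),
\]
where the table $A$ has independent rows, drawn as follows. Row $j$ is a random row of type $w_j$. For $j'\ne j$ we draw a number $c$ from $\nu_{j'}$ and take a random row of type $w_{j'}\cdot(c-k)$.

This game is finite, so it has a mixed equilibrium $(\mu_1,\dots,\mu_M)$~\cite{Nash}. Let $u_j(w)\in[0,B]$ be the expectation of the first term of the payoff when player $j$ chooses $w$ and the others follow the equilibrium. Every $w$ in the support of $\mu_j$ is a best response. Comparing it with the empty type gives $\len(w)\le2B$, which is less than $W$ for large $n$. Comparing it with $w\cdot t$ gives
\begin{equation}\label{eq:nash}
u_j(w\cdot t)\le u_j(w)+\tfrac12\qquad\text{for all integers }t\in[-W,W].
\end{equation}

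\paragraph*{One round:}
A \emph{round for $k$} makes the following choices, independently for each $j$:
\begin{itemize}
\item a type $w_j$ drawn from $\mu_j$, and a random row of this type;
\item a uniform permutation of the $2W$ positions of a word;
\item a uniform shift $s_j\in\mZ/M\mZ$.
\end{itemize}
These choices do not depend on $z$. They define $M$ tables $A_a(z)$, for $a\in\mZ/M\mZ$. Row $j$ of $A_a(z)$ is the drawn row, with word number $\len(w_j)+1$ replaced by the string
\[
z_{j,a+s_j}\,1^{W-k}\,0^k,
\]
permuted by the drawn permutation. The new word has imbalance $|z_{j,a+s_j}|-k$. Every bit of $A_a(z)$ is a constant or a bit of $z$.

Given advice strings $\alpha_a\in\{0,1\}^d$, we define for $b=(j,i)$ and $a=i-s_j$
\[
q_b(z)=2^{-u_j(w_j)}\,h\bigl((-1)^{\len(w_j)}G_{\alpha_a,j}(A_a(z))\bigr).
\]
For fixed choices and fixed advice strings, this is a positive polynomial in $z$ of degree at most $2(d+1)d\le B$. On $\Omega$ it satisfies $|\log q_b(z)|\le B$.

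Now fix $z\in Z_0$ and $b=(j,i)$, let the choices be random, and use the \emph{correct} advice $\alpha_a=\alpha(A_a(z))$. Put $t=|z_b|-k$. For $j'\ne j$, row $j'$ of $A_{i-s_j}(z)$ uses block $(j',i-s_j+s_{j'})$. These second indices are independent and uniform, so the weights of the blocks are independent with distributions $\nu_{j'}$. Conditioned on $w_j$, the table $A_{i-s_j}(z)$ therefore has exactly the distribution that defines $u_j(w_j\cdot t)$.

If $t=0$, row $j$ has level $\len(w_j)$ and the argument of $h$ in $q_b(z)$ is positive. If $t\ne0$, the level is one higher and the argument is negative. With~\eqref{eq:h} and~\eqref{eq:nash} we obtain
\[
\mE[\log q_b(z)]=0\quad\text{if }|z_b|=k,
\qquad
\mE[\log q_b(z)]\le-\tfrac12\quad\text{if }|z_b|\ne k.
\]

\paragraph*{Amplification:}
For each $k$, perform $K=128n^2B^2$ independent rounds, and let $Q_{b,k}$ be the product of the resulting $q_b$. For fixed $z\in Z_0$ with correct advice, Hoeffding's inequality shows that each of the $m(W+1)$ conditions
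\begin{equation}\label{eq:peak}
\log Q_{b,k}(z)\ge-\tfrac K8\quad\text{if }|z_b|=k,
\qquad
\log Q_{b,k}(z)\le-\tfrac{3K}8\quad\text{if }|z_b|\ne k
\end{equation}
fails with probability at most $e^{-K/(128B^2)}=e^{-n^2}$. For large $n$ they all hold with probability at least $1/2$. So we can fix the choices of all rounds such that they all hold for at least half of the $z\in Z_0$.

The correct advice for all rounds together has $(W+1)KMd$ bits. Fix its most frequent value among these $z$, and let $Z$ be the set of those for which it occurs. Then
\[
\log\frac{|\Omega|}{|Z|}\le1+(W+1)M\bigl(\log(M+1)+Kd\bigr)=W^3n^{O(1)}.
\]
Since $m=W^4$, this is at most $m/64$ for large $n$.

The $Q_{b,k}$ are now fixed positive polynomials of degree at most $KB$, and $KB\le\sqrt W/8$ for large $n$. They satisfy~\eqref{eq:peak} on $Z$. Put
\[
E_b=\sum_{k=0}^WQ_{b,k},\qquad F_b=\sum_{k=0}^W(-1)^kQ_{b,k}.
\]
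Then $E_b>0$ and $|F_b|\le E_b$. On $Z$, the quotient $F_b/E_b$ differs from $(-1)^{|z_b|}$ by at most $2W\cdot2^{-K/4}\le1/(4m)$. Hence $Z$ is approximable. \qed

\subsection{Proof of Lemma~\ref{lem:small}}

For a tuple $I=(I_1,\dots,I_m)$ of subsets of $\{1,\dots,W\}$, let $\chi_I(z)\in\{1,-1\}$ be the parity of the bits of $z$ selected by $I$. It is a polynomial of degree $\sum_b|I_b|$. Obtain $I'$ from $I$ by complementing each $I_b$ that has more than $W/2$ elements. Call $I$ \emph{good} if
\[
\sum_b|I'_b|\le m\Bigl(\frac W2-\frac{\sqrt W}4\Bigr).
\]

For a uniform $I$, the variables $W/2-|I'_b|$ are independent. Each is distributed as $|Y|/2$, where $Y$ is a sum of $W$ independent random signs. From $\mE Y^2=W$, $\mE Y^4\le3W^2$ and H\"older's inequality we get $\mE|Y|\ge\sqrt{W/3}$. So each variable has mean at least $0.28\sqrt W$ and variance at most $W/4$. By Chebyshev's inequality, at least three quarters of all $I$ are good when $m$ is large.

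For good $I$ define on $Z$
\[
\tilde\chi_I=\chi_{I'}\prod_{b:\ I'_b\ne I_b}\frac{F_b}{E_b},
\]
and for all other $I$ let $\tilde\chi_I=0$. For good $I$, replacing each quotient by $(-1)^{|z_b|}$ gives $\chi_I$. All factors have absolute value at most $1$, so $|\tilde\chi_I-\chi_I|\le1/4$ on $Z$.

Consider the matrices $H=(\chi_I(z))$ and $\tilde H=(\tilde\chi_I(z))$, with rows indexed by $z\in Z$ and $|\Omega|$ columns indexed by $I$. In the Frobenius norm,
\[
\|H-\tilde H\|^2\le\Bigl(\frac14+\frac1{16}\Bigr)|Z|\,|\Omega|\le\frac12|Z|\,|\Omega|.
\]
The rows of $H$ are orthogonal and have squared length $|\Omega|$. Projecting onto the orthogonal complement of the column space of $\tilde H$ therefore gives
\[
\|H-\tilde H\|^2\ge(|Z|-\operatorname{rank}\tilde H)\,|\Omega|.
\]
Hence $|Z|\le2\operatorname{rank}\tilde H$.

Multiplying row $z$ of $\tilde H$ by $\prod_bE_b(z)>0$ does not change the rank. Afterwards every column is the restriction to $Z$ of a polynomial of degree at most
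\[
m\Bigl(\frac W2-\frac{\sqrt W}4\Bigr)+m\frac{\sqrt W}8=\frac{mW}2-\frac{m\sqrt W}8.
\]
By Hoeffding's inequality, there are at most $e^{-m/32}|\Omega|$ multilinear monomials of at most this degree in $mW$ variables. This bounds the rank, and $|Z|\le2e^{-m/32}|\Omega|$ follows. \qed

\end{document}
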